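\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{definition}{Definition}
\newcommand{\ot}{\widetilde O}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbf{E}}

\title{Super-fast MST Algorithms in the Congested Clique\\ using One-Bit Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pemmaraju and Sardeshmukh (FSTTCS 2016) gave Congested Clique algorithms for the minimum spanning tree (MST) of an $n$-node, $m$-edge graph that take $O(\log^* n)$ rounds and $\ot(\sqrt{mn})$ messages, or $O(\log^* n/\eps)$ rounds and $\ot(n^{1+\eps}/\eps)$ messages. Constant-round algorithms followed (Jurdzi\'nski and Nowicki, SODA 2018; Nowicki, STOC 2021). All of them use messages of $\Theta(\log n)$ bits.

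We show that \emph{one bit} per message is enough. We keep the usual assumptions that weights have $O(\log n)$ bits and that nodes know all identifiers. For every $0<\eps\le1$ we compute an MST, with high probability, in $O(1/\sqrt{\eps})$ rounds using $\ot(n^{1+\eps})$ one-bit messages. If $m\ge n\,2^{\log^\gamma n}$ for a constant $\gamma>0$, then $O(1)$ rounds and $\ot(\sqrt{mn})$ one-bit messages suffice with high probability. We also give a \emph{deterministic} algorithm with $O(1)$ rounds and $\ot(n^{1.933})$ one-bit messages.

The main tool is a constant-round contraction procedure for processors that are too small to hold a spanning tree.
\end{abstract}

\section{Introduction}

In the \emph{Congested Clique}, $n$ nodes communicate in synchronous rounds over a complete network. Each node represents a vertex of an input graph and knows the edges at that vertex. In the standard version of the model a link carries $\Theta(\log n)$ bits per round. There the round complexity of MST fell from $O(\log\log n)$ \cite{LPPP} through $O(\log\log\log n)$ \cite{HPPSS} and $O(\log^*n)$ \cite{GP} to $O(1)$, first with randomization \cite{JN} and then without it \cite{Now21}.

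Pemmaraju and Sardeshmukh \cite{PS} asked how much of the network's capacity such speed requires, and showed that most links can stay idle. Their algorithms take $O(\log^*n)$ rounds with $\ot(\sqrt{mn})$ messages,\footnote{$\ot$ suppresses factors polylogarithmic in $n$. Logarithms are to base 2 unless a base is shown.} or $O(\log^*n/\eps)$ rounds with $\ot(n^{1+\eps}/\eps)$ messages.

We ask the same question about the \emph{width} of the links. The algorithms above gather a spanning forest, or a partition into components, at a single node. A spanning tree takes $\Theta(n\log n)$ bits to describe, which is just what a node can receive in $O(1)$ rounds. Over one-bit links this operation needs $\Omega(\log n)$ rounds, however it is routed.

\paragraph{Our Contributions.}
We give three MST algorithms in which a link carries at most one bit per round in each direction.
\begin{enumerate}
\item If $m\ge n\,2^{\log^\gamma n}$ for a constant $\gamma>0$, then $O(1)$ rounds and $\ot(\sqrt{mn})$ messages suffice with high probability (Corollary~\ref{cor:dense}). On sparser graphs we obtain $O(1)$ rounds with $n^{1+o(1)}$ messages, or $O(\log\log n)$ rounds with $\ot(\sqrt{mn})$ messages.
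\item For every $0<\eps\le1$, possibly depending on $n$, $O(1/\sqrt\eps)$ rounds and $\ot(n^{1+\eps})$ messages suffice with high probability (Theorem~\ref{thm:trade}). In particular, $\ot(n)$ messages suffice for $O(\sqrt{\log n/\log\log n})$ rounds.
\item Deterministically, $O(1)$ rounds and $\ot(n^{1.933})$ messages suffice (Theorem~\ref{thm:det}).
\end{enumerate}
We know of no earlier constant-round MST algorithm for one-bit links, even with no limit on the number of messages. Direct simulation of \cite{JN,Now21} takes $\Theta(\log n)$ rounds. The second result improves the trade-off of \cite{PS} in both message size and running time. We prove no lower bounds.

\paragraph{Applications.}
With the standard bandwidth, our results solve $\Theta(\log n)$ unrelated MST instances together in $O(1)$ rounds. Our contraction procedure is also a deterministic constant-round MST algorithm in the massively parallel (MPC) model, with $O(n/\log^2n)$ words per machine and $O(m)+n^{1+o(1)}$ words in total (Theorem~\ref{thm:contract}).

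\subsection{Technical Preliminaries}

\paragraph{The one-bit Congested Clique.}
In each round a node may send one bit, or nothing, on each of its links. The message complexity is the number of bits sent. As in \cite{PS}, all identifiers are known to everyone (the KT1 assumption), so we take $V=\{1,\dots,n\}$. Local computation is free and coins are private. The input $G=(V,E,w)$ is simple and connected, and its weights are positive integers of $O(\log n)$ bits. We append the endpoints to each weight, so that a weight identifies its edge. At the end each node must know which of its edges are in the MST.

A \emph{word} is $O(\log n)$ bits, and a \emph{fragment} is a subtree of the MST. ``With high probability'' (w.h.p.) means with probability at least $1-n^{-c}$, for a constant $c$ of our choice. We assume that $n$ is large.

\paragraph{The pool.}
Put $S=\lfloor n/\log^2n\rfloor$. A \emph{pool of volume $U$}, where $n\le U\le n^{1.99}$, consists of $O(U/S)$ virtual machines, each storing $O(S)$ words. They are hosted by distinct nodes. One machine is the \emph{commander}. A \emph{step} is one of the following.
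\begin{itemize}
\item A \emph{machine round}: every machine sends $O(S)$ words to machines of its choice, and receives $O(S)$ words.
\item A \emph{transfer}: every node uploads $O(S)$ words to the pool or downloads $O(S)$ words from it, and $O(U)$ words move in all.
\end{itemize}
Theorem~\ref{thm:route} implements a step in $O(1)$ rounds with $O(U\log n)$ one-bit messages. In $O(1)$ steps the pool can deterministically sort, compute prefix sums, take sums or minima by key, and answer a batch of lookups in a stored table. These standard operations (see \cite{GSZ}) follow from sorting and from scans along a tree of machines of degree $\sqrt S$.

\paragraph{Limited independence.}
All sampling is done with $\Theta(\log n)$-wise independent hash functions, with rates rounded up to powers of two. The commander draws their polylogarithmic seeds, and every node downloads them. Hence both ends of an edge know whether it was sampled. By Schmidt, Siegel and Srinivasan \cite{SSS}, a sum $X$ of $\Theta(\log n)$-wise independent indicators satisfies, w.h.p.,
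\begin{equation}\label{eq:conc}
\E X/2-O(\log n)\le X\le 2\,\E X+O(\log n).
\end{equation}

\paragraph{Linear sketches.}
Let $P\subseteq V$, and let $A$ be a set of edges such that both ends of an edge can test whether it is in $A$. For $e\in A$ leaving $P$, put $a_e=1$ if the end in $P$ has the smaller identifier, and $a_e=-1$ otherwise. Put $a_e=0$ for all other edges. As observed in \cite{AGM}, $a$ is the sum of the corresponding vectors of the single nodes of $P$. So the pool can evaluate a linear function of $a$ by adding up one upload from each node of $P$. We compute modulo a prime $n^{O(1)}$ that is much larger than all weights, and use two standard sketches.

\begin{lemma}\label{lem:sketch}
Let $s$ be the number of nonzero entries of $a$.
\begin{enumerate}
\item[(a)] Given a bound $s'\ge s$, a linear sketch of $2s'$ words determines $a$.
\item[(b)] A random linear sketch of $O(\log n)$ words yields a number $\hat s$ such that $\hat s\ge s$ w.h.p.\ and $\E\hat s=O(s\log^2n)$.
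\end{enumerate}
\end{lemma}
\begin{proof}
(a) Use $\sum_ea_ew(e)^j$ for $0\le j<2s'$. Any $2s'$ columns of this Vandermonde system are independent.

(b) For $0\le j\le\lceil2\log n\rceil$, sample the edges at rate $2^{-j}$ and sum $a_e\zeta^{w(e)}$ over the sample, for a random $\zeta$. W.h.p.\ the sum is zero only if the sample misses the support of $a$. Let $j^*$ be the first index with a zero sum, or one more than the last index if there is none. Put $\hat s=0$ if $j^*=0$, and $\hat s=c\,2^{j^*}\log n$ otherwise. For a large constant $c$, \eqref{eq:conc} gives $\hat s\ge s$ w.h.p. The expectation bound follows from $\Pr[j^*=j]\le s2^{1-j}$ for $j\ge1$.
\end{proof}

\subsection{Algorithmic Overview}

One-bit links create three obstacles.

\begin{description}
\item[No machine can hold all vertices.] We must first shrink the graph by a polylogarithmic factor, and Bor\r{u}vka's algorithm may need $\Theta(\log\log n)$ phases for that. Instead we run Prim's algorithm from every vertex until it has reached $\ell$ vertices. These runs are adaptive. However, if the vertices are cut into polylogarithmically many blocks, a run touches at most $\ell$ blocks. For $\ell$ as large as $\sqrt{\log n}$ we can afford one machine for \emph{every} $\ell$-tuple of blocks, and then all runs finish in $O(1)$ steps (Section~\ref{sec:onebit}).

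\item[No machine knows the fragment of every node.] As in \cite{PS}, we use sampling in the style of Karger, Klein and Tarjan \cite{KKT} to limit the candidate edges, and sketches to recover them. Decoding one sketch may require subtracting edges decoded from another, and for this the decoder must know the fragments of their ends. We split the edges into polylogarithmically many classes that can be decoded separately. A second sampling method, which keeps the edges whose ends get the same random color, gives the bound $O(1/\sqrt\eps)$ (Section~\ref{sec:light}).

\item[A dense input cannot be moved.] It has $\Theta(n^2\log n)$ bits, more than the network carries in $O(1)$ rounds. Sampling avoids this problem. The deterministic algorithm instead counts edges between fragments, splitting the contribution of each edge between its two ends (Section~\ref{sec:count}).
\end{description}

\subsection{Related Work}

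Drucker, Kuhn and Oshman \cite{DKO} study the Congested Clique with the bandwidth as a parameter. Robinson \cite{Rob} shows that computing an MST in a \emph{single} round needs bandwidth $\Omega(\log^3n)$. In the MPC model with $s$ words per machine, Assadi, Sun and Weinstein \cite{ASW} solve connectivity in $O(\log\log n+\log(n/s))$ rounds. Nowicki \cite{Now18} combines the approach of \cite{PS} with sparse recovery in the node-capacitated clique. For MST with few messages in general KT1 networks, see \cite{KKT15,IKM}. In dynamic streams, $p$ passes require space $n^{1+\Omega(1/p)}$ \cite{AKZ}. That bound does not apply here, where a node can read off its own lightest edges.

Several of our ingredients have close precedents. Truncated runs of Prim's algorithm with sampled leaders are used by Behnezhad et al.\ \cite{BDE}, in a model where adaptive reads are free. Assigning processors to tuples of vertex blocks is the technique of Dolev, Lenzen and Peled \cite{DLP}; see also Korhonen \cite{Kor}. Random induced subgraphs are used for round compression in \cite{CLM}. Growing fragments from their lightest edges to distinct neighbors is due to Lotker et al.\ \cite{LPPP}. The encoding in Section~\ref{sec:count} is a Reed--Muller-type code, and its restriction to Hamming balls is borrowed from simultaneous-message protocols and private information retrieval \cite{BGKL,BIM}.

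\section{MST Algorithms}

This section assembles the algorithms from subroutines that are proved later. The procedure $\textsc{Fragments}(k,\ell)$ partitions $V$ into fragments of more than $k$ nodes (Lemma~\ref{lem:frag}). A \emph{ladder} is a small structure, kept by the commander, that defines a set of \emph{candidate} edges. This set contains all MST edges between fragments. A ladder has $O(\log n)$ levels, and its \emph{width} at each level limits the number of candidates (Section~\ref{sec:light}).

Each algorithm ends with the MST stored in the pool. To report it, the pool gives each tree edge to the end of smaller tree degree, and that end sends one bit along the edge. A node of tree degree at most $S$ downloads at most $S$ edges. Any other node downloads at most $2n/S$ edges. So reporting takes $O(1)$ steps.

\subsection{Constant time with $o(m)$ bits}

The randomized algorithms have a parameter $B$ with $\log n\le B\le\sqrt n$. Let $k$ be a power of two with $k=\Theta(B\log^Cn)$, for a large constant $C$. Let
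\[
\ell=\max\{64,\lfloor c_0\log B/\log\log n\rfloor\},\qquad \Gamma=\frac{\log\log n}{\log\ell}.
\]
The constant $c_0>0$ is small enough that the term $n(\log n)^{O(\ell)}$ in Lemma~\ref{lem:frag} is $\ot(nB)$.

\medskip\noindent\textbf{Algorithm 1} \textsc{Bit-MST}$(B)$
\begin{enumerate}
\item Run $\textsc{Fragments}(k,\ell)$ and contract the fragments.
\item Build a ladder of width $K=O(k(m/n)\log n)$.
\item While $K>B$, run \textsc{Sample-Refine} and replace $K$ by $\lceil K/B\rceil$.
\item Gather all candidates at the commander, which completes the MST.
\end{enumerate}

\begin{table}[h]
\centering
\begin{tabular}{llll}
\hline
Line & Steps & Volume & Analysis\\ \hline
1 & $O(\Gamma)$ & $\ot(nB)$ & Lemma~\ref{lem:frag}\\
2 & $O(1)$ & $\ot(n)$ & Lemma~\ref{lem:start}(a)\\
3 & $O(1+\log_B(m/n))$ & $\ot(nB)$ & Lemma~\ref{lem:sample}\\
4 & $O(1)$ & $\ot(nB)$ & Lemmas~\ref{lem:level}(a) and~\ref{lem:sample}\\ \hline
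\end{tabular}
\caption{Costs of Algorithm 1. Line 3 uses $k\log n\le B^{O(1)}$.}\label{tab:one}
\end{table}

Table~\ref{tab:one} and Theorem~\ref{thm:route} give the following.

\begin{theorem}\label{thm:one}
For $\log n\le B\le\sqrt n$, Algorithm 1 computes the MST w.h.p.\ in $O(\Gamma+\log_B(m/n))$ rounds using $\ot(nB)$ one-bit messages.
\end{theorem}

If $\log B=\Omega(\log^\gamma n)$ for a constant $\gamma>0$, then $\Gamma=O(1)$. In all cases $\Gamma=O(\log\log n)$. Taking $B=\max\{(m/n)^\eps,2^{\eps\log^\gamma n}\}$, or $B=\max\{\sqrt{m/n},\log n\}$, gives the next result.

\begin{corollary}\label{cor:dense}
For constants $0<\gamma<1$ and $0<\eps\le1/2$, the MST can be computed w.h.p.\ in $O(1)$ rounds using $\ot\bigl(n\max\{m/n,2^{\log^\gamma n}\}^{\eps}\bigr)$ one-bit messages. For every $m$, it can be computed w.h.p.\ in $O(\log\log n)$ rounds using $\ot(\sqrt{mn})$ one-bit messages.
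\end{corollary}

\subsection{Trading bits and time}

\begin{theorem}\label{thm:trade}
For every $0<\eps\le1$, the MST can be computed w.h.p.\ in $O(1/\sqrt\eps)$ rounds using $\ot(n^{1+\eps})$ one-bit messages. The hidden factors do not depend on $\eps$.
\end{theorem}
\begin{proof}
Put $B=\max\{\log n,n^{\eps/2}\}$ and $r=\sqrt{\log_Bn}=O(1/\sqrt\eps)$. We change Line 2 of Algorithm 1. Start from the ladder of Lemma~\ref{lem:start}(b), which has width $\lceil2^{\alpha i}\rceil$ at level $i$ with $\alpha=9/4$. While $\alpha>1/r$, run \textsc{Color-Refine} (Lemma~\ref{lem:color}), which replaces $\alpha$ by $2\alpha/3$ in $O(1/\alpha)$ steps. These costs form a geometric series with sum $O(r)$.

The width is now $n^{O(1/r)}=B^{O(r)}$, so Line 3 takes $O(r)$ steps. It remains to check that $\Gamma=O(r)$. If $\log B\ge\sqrt{\log n}$, then $\Gamma=O(1)$. Otherwise $r\ge\log^{1/4}n$, while $\Gamma=O(\log\log n)$. The volume is $\ot(nB)$ throughout, and $r\le\sqrt{\log n}$.
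\end{proof}

\begin{corollary}
The MST can be computed w.h.p.\ in $O(\sqrt{\log n/\log\log n})$ rounds using $\ot(n)$ one-bit messages.
\end{corollary}

\subsection{A deterministic algorithm}

\begin{theorem}\label{thm:det}
The MST can be computed deterministically in $O(1)$ rounds using $\ot(n^{1.933})$ one-bit messages.
\end{theorem}
\begin{proof}
Run $\textsc{Fragments}(\lceil n^{0.933}\rceil,\lceil\sqrt{\log n}\rceil)$. This takes $O(1)$ steps and volume $O(n^{1.933})$, and leaves $q\le n^{0.067}$ fragments. Put $t=\lceil n^{0.0002}\rceil$. For a fragment $X$ and a weight $\tau$, let $d(X,\tau)$ be the number of other fragments joined to $X$ by an edge of weight at most $\tau$. Lemma~\ref{lem:count} evaluates $\min\{t,d(X,\tau)\}$ for $qt^2$ pairs $(X,\tau)$ in $O(1)$ steps and volume $\ot(n^{1.933})$.

For every $X$ and every $j\le t$ in parallel, use $t$-ary search to find the least $\tau$ with $d(X,\tau)\ge j$, if there is one. Weights are polynomially bounded, so this takes $O(1)$ steps. The weights found identify the lightest edges from $X$ to its $t$ nearest fragments, and the pool looks up the fragments of their ends.

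The commander now applies the construction in the proof of Lemma~\ref{lem:frag} locally, with $k=t$, to the graph of fragments. This either completes the MST or divides the number of fragments by more than $t$. So $O(1)$ repetitions suffice.
\end{proof}

\section{Computing Light Edges on Small Machines}\label{sec:light}

In this section the fragments from Line 1 are contracted. The vertices are thus fewer than $n/k$ fragments, and loops are ignored.

A hash function gives each node a \emph{mass}, which is a power of two, with $\Pr[\text{mass}\ge2^j]=2^{-j}$ for $0\le j\le\lceil\log n\rceil$ and no larger values. Every node can compute every other node's mass. The mass of a set of fragments is the total mass of its nodes, and so is at least its number of nodes. By \eqref{eq:conc}, the total mass is $M=O(n\log n)$ w.h.p.

Let $H$ be a set of edges. An \emph{$H$-cluster} is a component of the graph formed by the edges of $H$ lighter than $x$, for some $x\le\infty$. Any two $H$-clusters are nested or disjoint. The \emph{$H$-sides} of an edge $e$ are the clusters that contain its ends for $x=w(e)$. The edge is \emph{$H$-light} if its two sides differ; this is the notion of \cite{KKT}. An $H$-light edge is also light for every subset of $H$.

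\begin{definition}[Ladder]
The \emph{levels} are the integers from $i_0=1+\log k$ to $i_1=\lceil\log M\rceil$. A \emph{ladder} is a chain $H_{i_0-1}\subseteq H_{i_0}\subseteq\dots\subseteq H_{i_1}$ of edge sets.
\begin{itemize}
\item The \emph{level of an edge} is the least $i\ge i_0$ such that the edge is $H_i$-light and one of its $H_i$-sides has mass at most $2^i$. The edges that have a level are the \emph{candidates}.
\item A \emph{level-$i$ part} is a maximal $H_i$-cluster of mass at most $2^i$. For such a part $P$, let $\tau(P)$ be the least weight of an edge of $H_i$ leaving $P$, or $\infty$ if there is none. Let $\partial P$ be the set of edges of $G$ that leave $P$ and have weight at most $\tau(P)$.
\item The ladder has \emph{width $K$ at level $i$} if, for every level-$i$ part $P$, the set $\partial P$ contains at most $K$ edges of level $i$.
\end{itemize}
\end{definition}

The commander stores the fragment masses and the ladder, with each edge tagged by the fragments of its ends. It computes all parts and thresholds, and each node obtains its own by lookups.

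We choose $C$ so large that the bounds $\ot(nB/k)$ and $\ot(nk^{-1/4})$ below are at most $S/\log n$. This is possible because their hidden factors do not depend on $C$. Each of the $O(\log n)$ refinements then adds at most $S/\log n$ edges, so the ladder always fits in the commander.

\subsection{Analysis of ladders}

\begin{lemma}\label{lem:level}
\begin{enumerate}
\item[(a)] Every MST edge between fragments is a candidate.
\item[(b)] If $P$ is a level-$i$ part, every edge of $\partial P$ has level at most $i$.
\item[(c)] An edge of level $i$ has two $H_{i-1}$-sides of mass more than $2^{i-1}$. It lies in $\partial P$ for a level-$i$ part $P$ of mass more than $2^{i-1}$.
\end{enumerate}
In particular, width $K$ at level $i$ implies that at most $KM/2^{i-1}$ edges have level $i$.
\end{lemma}
\begin{proof}
(a) An MST edge is light for every $H$, and all masses are at most $2^{i_1}$.

The definition of $\tau(P)$ gives the following for a level-$i$ part $P$:
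\begin{equation}\label{eq:inside}
\text{if $w(e)\le\tau(P)$, then an $H_i$-side of $e$ that meets $P$ is contained in $P$.}
\end{equation}
This proves (b).

(c) Let $e$ have level $i$. It is $H_{i-1}$-light. The mass claim follows from the minimality of $i$ if $i>i_0$. For $i=i_0$ it holds because every fragment has mass more than $k$. Let $X$ be an $H_i$-side of $e$ of mass at most $2^i$, and let $P$ be the part containing $X$. The part $P$ is connected by edges of $H_i$ lighter than $\tau(P)$. If $w(e)>\tau(P)$, then $X$ would strictly contain $P$. Hence $w(e)\le\tau(P)$. The two sides together have mass more than $2^i$, so by \eqref{eq:inside} the edge leaves $P$.

The last assertion holds because the parts of one level are disjoint.
\end{proof}

We refine a ladder with a separate sample for each level. The sets that a sample must hit are then independent of that sample.

\begin{lemma}\label{lem:hit}
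Fix an old ladder. Let $R_{i_0},\dots,R_{i_1}$ be independent random edge sets, such that $R_i$ meets any fixed set of $K_i$ edges w.h.p. Let $H_{i_0-1}$ consist of all edges of the old ladder, and put
\[
H_i=H_{i-1}\cup\{e\in R_i:\ e\text{ has old level at most }i\}.
\]
W.h.p.\ the new ladder has width $K_i$ at each level $i$. The same holds with no old ladder, for $H_{i_0-1}=\emptyset$ and $H_i=H_{i-1}\cup R_i$.
\end{lemma}
\begin{proof}
Condition on $H_{i-1}$. Call a minimal $H_{i-1}$-cluster of mass more than $2^{i-1}$ a \emph{core}. Cores are disjoint, so a level-$i$ part contains at most one. For a core $X$, let $E_X$ be the set of $H_{i-1}$-light edges with one side containing $X$ and the other side of mass more than $2^{i-1}$. W.h.p., for every core with $|E_X|\ge K_i$, the set $R_i$ contains one of the $K_i$ lightest edges of $E_X$.

Let $P$ be a new level-$i$ part such that $\partial P$ has an edge of level $i$. By Lemma~\ref{lem:level}(c) and \eqref{eq:inside}, $P$ contains a core $X$, and all level-$i$ edges of $\partial P$ lie in $E_X$. So it suffices to prove that $\tau(P)\le w(f)$ for every $f\in E_X\cap R_i$.

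Suppose that $w(f)<\tau(P)$. By \eqref{eq:inside}, the side of $f$ containing $X$ lies in $P$, and so has mass at most $2^i$. The old ladder is contained in $H_{i-1}$, so $f$ has old level at most $i$. Hence $f\in H_i$; with no old ladder this is immediate. Since $w(f)<\tau(P)$, the edge $f$ does not leave $P$. By \eqref{eq:inside}, both of its $H_{i-1}$-sides lie in $P$. Then $P$ has mass more than $2^i$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:start}
In $O(1)$ steps and volume $\ot(n)$ we can build, w.h.p., a ladder of $\ot(n/k)$ edges that has
\begin{enumerate}
\item[(a)] width $O(k(m/n)\log n)$ at all levels, or
\item[(b)] width $\lceil2^{9i/4}\rceil$ at each level $i$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Compute $m$ by summing the degrees. Sample each $R_i$ at rate $n/(km)$ and upload it. Apply \eqref{eq:conc} and Lemma~\ref{lem:hit}.

(b) For each level $i$ and each fragment of mass at most $2^i$, take the lightest edge, if any, from the fragment to a \emph{node} of mass more than $2^i$. Each node uploads its own lightest such edge, and the pool takes minima. Let every set of the ladder consist of all these edges.

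By \eqref{eq:conc}, w.h.p.\ the following holds for a constant $c$, every $i$, and every node of degree at least $c2^i\log n$: one of the node's $c2^i\log n$ lightest edges leads to a node of mass more than $2^i$. A node of that mass lies in no level-$i$ part. So each node of a level-$i$ part $P$ has $O(2^i\log n)$ edges of weight at most $\tau(P)$. Thus $|\partial P|=O(4^i\log n)$, which is at most $2^{9i/4}$ because $2^i>k$.
\end{proof}

\subsection{Two refinement procedures}

\begin{lemma}[\textsc{Sample-Refine}]\label{lem:sample}
Given a ladder of width $K$ at all levels, we can obtain one of width $\lceil K/B\rceil$ w.h.p., in $O(1)$ steps and volume $\ot(nB)$. This adds $\ot(nB/k)$ edges. If $K\le B$, the commander learns all candidates of the given ladder.
\end{lemma}
\begin{proof}
Sample each $R_i$ at rate $\min\{1,cB\log n/K\}$, for a large constant $c$. By \eqref{eq:conc} and Lemma~\ref{lem:hit}, it suffices to recover, for every $i$, the edges of $R_i$ of level at most $i$. If $K\le B$, the rate is 1, and for $i=i_1$ these are all the candidates. By \eqref{eq:conc}, w.h.p.\ every level-$j$ part $P$ has at most $s=O(B\log n)$ edges of level $j$ in $R_i\cap\partial P$.

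Cut $V$ into $O(\log^2n)$ fixed blocks of at most $S$ nodes. Classify the edges by the unordered pair of blocks that contain their ends, and give each class its own machine. This machine receives the ladder, the fragment masses, and the fragment of every node in its two blocks. For all $j\le i$ and every level-$j$ part $P$, it also receives the $2s$-word sketch of the edges of $R_i\cap\partial P$ in its class (Lemma~\ref{lem:sketch}(a)). These sketches take $\ot(nB/k)$ words per machine. Each node uploads $\ot(B)$ words.

For each $i$ the machine decodes locally, in order of increasing $j$. Suppose it has the sampled edges of its class of all levels below $j$. It knows their weights and the fragments of both their ends. So it can tell which of them lie in $\partial P$, and with which sign, and it subtracts them from the sketch of $P$. By Lemma~\ref{lem:level}(b), only edges of level $j$ remain. There are at most $s$ of them, so they are recovered. By Lemma~\ref{lem:level}(c), every sampled edge of level $j$ is found in this way. The $\ot(nB/k)$ recovered edges are sent to the commander.
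\end{proof}

\begin{lemma}[\textsc{Color-Refine}]\label{lem:color}
Let $0<\alpha\le9/4$. Given a ladder of width $\lceil2^{\alpha i}\rceil$ at each level $i$, we can obtain one of width $\lceil2^{2\alpha i/3}\rceil$ at each level $i$ w.h.p., in $O(1/\alpha)$ steps and volume $\ot(n)$. This adds $\ot(nk^{-1/4})$ edges.
\end{lemma}
\begin{proof}
We treat all $i$ in parallel, with independent seeds. Fix $i$ and put $K_i=\lceil2^{2\alpha i/3}\rceil$. Let $\kappa$ be the largest power of two that is at most $\max\{1,K_i/4\}$, so that $\kappa=\Theta(2^{2\alpha i/3})$. A \emph{trial} hashes the nodes to $\kappa$ colors and tries to recover all monochromatic edges of level at most $i$.

Cut the levels up to $i$ into $O(1/\alpha)$ batches of at most $\lceil\alpha i/3\rceil$ consecutive levels, and process the batches in increasing order. The ends of a recovered edge are told to ignore it in later batches of this trial. A \emph{bucket} $b$ consists of the nodes of one color in one part $P$ whose level is in the current batch. Let $n_b$ be its number of nodes. Let $s_b$ count the edges of $\partial P$ that are not ignored and have both ends of that color.

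The pool first computes an estimate $\hat s_b$ for every nonempty bucket, by Lemma~\ref{lem:sketch}(b). The nodes of $b$ then upload $2\hat s_b$ words each, and the pool recovers the $s_b$ edges by Lemma~\ref{lem:sketch}(a). By Lemma~\ref{lem:level}, this finds exactly the monochromatic edges whose levels are in the batch.

We now bound the cost of a trial, disregarding the negligible probability that a sketch fails. There are $\ot(n2^{(\alpha-1)j})$ edges of level $j\le i$. Each is counted only in its own batch, and in at most two parts per level. Each such part has at most $2^{j+\alpha i/3}$ nodes. The edge is monochromatic with probability $1/\kappa$. Given this, the expected size of its bucket in such a part is at most $1+2^{j+\alpha i/3}/\kappa$. Summing over all buckets of all batches gives
\begin{align*}
\E\sum_b\hat s_b&=\ot\Bigl(\max_{i_0\le j\le i}\frac{n2^{(\alpha-1)j}}{\kappa}\Bigr)
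 =\ot\Bigl(\max_{i_0\le j\le i}n2^{(\alpha/3-1)j}\Bigr)=\ot(nk^{-1/4}),\\
\E\sum_bn_b\hat s_b&=\ot\Bigl(nk^{-1/4}+\max_{i_0\le j\le i}\frac{n2^{\alpha j+\alpha i/3}}{\kappa^2}\Bigr)=\ot(n).
\end{align*}
The pool abandons the trial, before the corresponding upload, once either sum exceeds ten times its bound. By Markov's inequality this has probability at most $1/5+o(1)$. The first cap keeps every upload, download and sketch within $S$ words. The second keeps the volume at $\ot(n)$.

Distinct edges are monochromatic pairwise independently. By Chebyshev's inequality, a fixed set of $K_i$ edges contains a monochromatic edge with probability at least $3/4$. So with probability at least $1/2$, a trial both hits the set and is completed. Run $\Theta(\log n)$ trials in parallel, and let $R_i$ be the set of edges that are monochromatic in some completed trial. Lemma~\ref{lem:hit} now applies.
\end{proof}

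\section{Deterministic Counting between Fragments}\label{sec:count}

\begin{lemma}\label{lem:count}
Suppose the pool stores a partition of $V$ into $q\le n^{0.067}$ fragments, and let $t=\lceil n^{0.0002}\rceil$. For any $qt^2$ queries $(X,\tau)$, the values $\min\{t,d(X,\tau)\}$ can be computed deterministically in $O(1)$ steps and volume $\ot(n^{1.933})$.
\end{lemma}
\begin{proof}
\emph{Reduction to bilinear forms.}
Let $h(v)\in\{1,\dots,q\}$ label the fragment of $v$, and fix a query $(X,\tau)$. Let $A$ be the adjacency matrix of the edges of weight at most $\tau$, and let $x$ be the indicator vector of $X$. It suffices to compute
\begin{equation}\label{eq:form}
\sum_{u,v}x_uA_{uv}y_v\qquad\text{for }y_v=h(v)^j,\quad 0\le j\le2t.
\end{equation}
Indeed, these numbers determine the $t\times t$ matrix whose $(i,j)$ entry, for $1\le i,j\le t$, is $\sum_{u,v}x_uA_{uv}(h(v)-h(X))^{i+j}$. This matrix is a positive combination of the matrices $bb^{\mathsf T}$ with $b=(\delta,\delta^2,\dots,\delta^t)^{\mathsf T}$, where $\delta$ ranges over $d(X,\tau)$ distinct nonzero integers. So its real rank is $\min\{t,d(X,\tau)\}$. We compute \eqref{eq:form} modulo the least prime above $n^{2t+2}$, which gives its exact value. A field element takes $O(t)$ words.

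\emph{A fixed design.}
Let $\mu$ be the least multiple of 1000 with $\binom{\mu}{0.3\mu}\ge n$. Put
\[
D=0.3\mu,\qquad\rho=0.256\mu,\qquad N=2^{0.819\mu}.
\]
Give the nodes distinct $D$-element sets $J_v\subseteq\{1,\dots,\mu\}$. A \emph{$v$-cube} is a subcube of $\{\pm1\}^\mu$ whose set of free coordinates is $J_v$. The binary entropy function $\mathsf h$ satisfies
\[
0.8812<\mathsf h(0.3)<0.8813,\qquad \mathsf h(0.256)<0.8207,\qquad 0.3\,\mathsf h(11/75)<0.181.
\]
Hence $2^{0.8812\mu}\le n\le2^{0.8813\mu}$ for large $n$. It follows that $N\le n^{0.93}$, that $2^{\mu-D}/N\le n^{-0.135}$, and that a Hamming ball of radius $\rho$ has at most $n^{0.9314}$ points. Also, at most $2^{0.181\mu}$ points of a $v$-cube are at distance more than $\rho$ from a given point of that cube.

Cut $V$ into $\lceil n/N\rceil$ fixed blocks of at most $N$ nodes, and give each node $u$ a point $z_u\in\{\pm1\}^\mu$. For a block $I$, a node $v$ and a point $z$, let $F(I,v,z)$ be the set of $u\in I$ such that $z_u$ lies in the $v$-cube through $z$ at distance more than $\rho$ from $z$. For independent uniform points, $\E|F(I,v,z)|\le1$, and so $\Pr[|F(I,v,z)|\ge\mu]\le1/\mu!$. There are only $2^{O(\mu)}$ triples. Hence some assignment has $|F(I,v,z)|<\mu$ for all of them. All nodes use the lexicographically first such assignment, which depends only on $n$.

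\emph{Splitting a product.}
Put $\chi_v(z)=\prod_{i\in J_v}z_i$ and $Y(z)=\sum_vy_v\chi_v(z)$. If $v'\ne v$, then $J_v\setminus J_{v'}$ is nonempty, so $\chi_v\chi_{v'}$ sums to zero over any $v$-cube $Q$. Therefore
\[
y_v=2^{-D}\sum_{z\in Q}\chi_v(z)Y(z).
\]
Regard identifiers as field elements. Let $g_{I,v,z}$ be the interpolating polynomial, of degree less than $\mu$, with $g_{I,v,z}(u)=x_u$ for all $u\in F(I,v,z)$. For $u\in I$, let $Q$ be the $v$-cube through $z_u$. Then $x_uy_v=L_{uv}+T_{uv}$, where
\begin{align*}
L_{uv}&=2^{-D}\sum_{z\in Q}\chi_v(z)Y(z)\bigl(x_u-g_{I,v,z}(u)\bigr),\\
T_{uv}&=2^{-D}\sum_{z\in Q}\chi_v(z)Y(z)\,g_{I,v,z}(u).
\end{align*}
The terms of $L_{uv}$ with $z$ at distance more than $\rho$ from $z_u$ vanish. So $u$ can compute $L_{uv}$ for all $v$ from the labels in its own block and the values of $Y$ on the ball of radius $\rho$ around $z_u$. For fixed $I$, $v$ and $Q$, the value $T_{uv}$ is a polynomial in $u$ of degree less than $\mu$. So $v$ can compute $T_{uv}$ for all $u$ from $\mu\lceil n/N\rceil2^{\mu-D}=\ot(n^{0.865})$ coefficients.

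After downloading these data, node $u$ uploads $\sum_vA_{uv}(L_{uv}+T_{vu})$. Since $A$ is symmetric, the uploads add up to \eqref{eq:form}.

\emph{Cost.}
A node downloads the list of queries and at most $N$ labels. The values of $Y$ do not depend on the query, so over all $j$ they take $O(t^2n^{0.9314})$ words per node. The coefficients take $\ot(qt^4n^{0.865})=\ot(n^{0.9328})$ words per node. The uploads are smaller.

It remains to prepare the downloads, although no machine can hold $h$. Every value of $Y$ and every coefficient is linear in $y$. Write $y$ as a sum of $O(\log^2n)$ vectors, each supported on a fixed set of at most $S$ nodes. Consider a machine that holds the queries, the labels on one such set, and the labels on one block $I$. It can compute that set's contribution to any value of $Y$ and to any coefficient for $I$. Assign $O(S)$ words of contributions to each machine, and add them by key. This takes $O(1)$ steps and multiplies the volume by $O(\log^2n)$.
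\end{proof}

\section{One-Bit Subroutines}\label{sec:onebit}

\subsection{Routing and sorting}

An address does not fit in a message, so a relay must infer where each bit is going.

\begin{theorem}\label{thm:route}
A step of a pool of volume $U$, where $n\le U\le n^{1.99}$, can be carried out deterministically in $O(1)$ rounds using $O(U\log n)$ one-bit messages.
\end{theorem}
\begin{proof}
Note that $O(S)$ words are fewer than $n$ bits.

\emph{Fixed patterns.} Suppose everyone knows in advance the source and destination of every bit, and each node is the source and the destination of at most $n$ bits. By K\H{o}nig's theorem, the bipartite multigraph of these demands has a proper edge coloring with $n$ colors. All nodes compute the same coloring, and a bit of color $j$ travels through node $j$. This takes two rounds and two messages per bit, with no addresses.

\emph{Sorting.} Leighton's columnsort \cite{Lei} sorts $U$ items, after padding by a constant factor, in a constant number of stages. Each stage sorts disjoint lists of $O(U^{2/3})$ items, and the stages are separated by fixed permutations. Applying the same method to these lists leaves lists of $O(U^{4/9})\le S$ items, which single machines sort. So sorting needs only $O(1)$ fixed patterns.

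\emph{Machine rounds.} Suppose at most $cS$ words are addressed to each machine. Tag every word with its source, position and destination. Each machine adds $cS$ dummy words addressed to itself. Sort by destination, with dummies last for each destination. The words for one destination now occupy $O(1)$ consecutive machines. Nearby machines exchange their contents, which is a fixed pattern, and mark the first $cS$ words for each destination. Sort again, with the marked words first and in order of destination. The words for machine $j$ are now in positions $(j-1)cS+1,\dots,jcS$, and a fixed pattern delivers them.

\emph{Transfers.} Suppose node $v$ has $c_v\le n$ bits to upload. By fixed patterns it gives $c_v$ to the pool and gets back $\sum_{u<v}c_u$. This numbers all the bits consecutively from 0. Bit number $p$ is sent to the relay $1+(p\bmod n)$. A relay gets at most one bit from each node, and it recovers the numbers of its bits by ranking their senders. It forwards each bit to the machine in charge of that number. Each machine is in charge of an interval of $\Theta(S\log n)\le n$ numbers, so no link is used twice in a round.

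For a download, the pool sorts the words by recipient and tells each node its count $c_v$. The nodes upload that many dummy bits, and the real bits retrace the same paths.
\end{proof}

\subsection{Contraction}

We use the following result of Nowicki \cite[Corollary 2.4]{Now21}. The minimum spanning forest (MSF) of a graph with $n'$ vertices and $m'$ edges can be computed deterministically in $O(1)$ MPC rounds, with $O(n')$ words per machine and $O(m'+n')$ words in total. An MPC round is a machine round in our terms, so the result applies to the pool once $n'\le S$.

\begin{theorem}\label{thm:contract}
Let $64\le\ell\le\log n$, and suppose the pool stores a graph on at most $n+1$ vertices with $m'$ edges of distinct weights. Its MSF and its component labels can be computed deterministically in $O(\log\log n/\log\ell)$ machine rounds with volume $O(m')+n(\log n)^{O(\ell)}$.
\end{theorem}
\begin{proof}
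We describe a phase of $O(1)$ machine rounds that reduces the number of unfinished vertices from $n'$ to at most $4n'/\sqrt\ell$.

\emph{Running Prim's algorithm from every vertex.} Remove loops, and keep only the lightest of any parallel edges. The \emph{record} of a vertex lists its $\ell$ lightest edges, or all its edges if it has fewer. The \emph{run} of $v$ is Prim's algorithm started at $v$ and stopped when it has $\ell$ vertices or has exhausted its component. A run is determined by the records of the vertices it visits: in a tree with fewer than $\ell$ vertices, the lightest outgoing edge at each vertex is in that vertex's record.

Cut the range of identifiers into $b=\lceil\ell^2\log^2n\rceil$ blocks of nearly equal size. Give each $\ell$-tuple of blocks a machine, which looks up all records in those blocks. There are $b^\ell=(\log n)^{O(\ell)}$ such machines, and each holds $O(\ell^2n/b)=O(S)$ words. A machine attempts the run of each of its vertices and reports the runs that stay within its blocks. This is again $O(S)$ words. Every run is reported by some machine, and duplicates are removed by sorting.

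A run with fewer than $\ell$ vertices gives the minimum spanning tree of a whole component. We record that tree, label the component by its least vertex, and remove it. All remaining runs have $\ell$ vertices.

\emph{Choosing leaders.} We want a set $L$ of leaders for which $|L|$ plus the number of runs that miss $L$ is at most $4n'/\sqrt\ell$. Choose $p$ uniformly from the first $\ell^3\lceil\log n\rceil$ primes above $\ell$, and choose $a,a'\in\mathbb Z_p$ uniformly. Let $v$ be a leader if $(av+a')\bmod p<\lceil p/\sqrt\ell\rceil$. For each $p$, this has probability between $1/\sqrt\ell$ and $2/\sqrt\ell$.

Fix a run. At most $\ell^2\log n$ primes divide a difference of two of its identifiers. So with probability at least $1-1/\ell$ its identifiers are distinct modulo $p$. In that case its vertices become leaders pairwise independently, and by Chebyshev's inequality it misses $L$ with probability at most $1/\sqrt\ell$. Our count therefore has expectation at most $4n'/\sqrt\ell$. There are only polylogarithmically many triples $(p,a,a')$. The pool evaluates all of them in parallel and takes the best.

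\emph{Contracting.} In every run that meets $L$, select the edges added up to the moment when the first leader is reached. Each selected edge is the lightest edge leaving a set that contains no leader. So it belongs to the MSF, and also to the MSF of the graph in which all leaders are identified. The latter has no cycle, so selected edges never connect two leaders.

Thus all runs whose selected edges touch a given vertex name the same leader. Label the vertex by that leader, and relabel the edges and the original vertices by lookups. The surviving vertices are leaders, or vertices whose own runs miss $L$. This completes the phase.

Since $\sqrt\ell/4\ge\ell^{1/6}$, at most $S$ vertices remain after $O(\log\log n/\log\ell)$ phases. Nowicki's algorithm finds the remaining edges. They fit in one machine, which computes the final labels.
\end{proof}

\begin{lemma}[\textsc{Fragments}]\label{lem:frag}
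For $1\le k\le n^{0.95}$ and $64\le\ell\le\log n$, we can deterministically partition $V$ into fragments of more than $k$ nodes each. This takes $O(\log\log n/\log\ell)$ steps and volume $O(nk)+n(\log n)^{O(\ell)}$. The pool stores the fragments' edges and the fragment of every node.
\end{lemma}
\begin{proof}
Add a new vertex $o$. Join it to each $v$ by an edge just heavier than the $k$th lightest edge at $v$, or heavier than all edges of $G$ if $v$ has degree less than $k$. Break ties by identifier. An edge of $G$ that is among the $k$ lightest at neither end is the heaviest edge of a triangle through $o$. So the MST of the enlarged graph is determined by the $k$ lightest edges of each node. The nodes upload these edges. The pool uses Theorem~\ref{thm:contract} to compute that MST, deletes $o$, and uses the theorem again to label the resulting trees.

A remaining edge is not the heaviest edge of any cycle of $G$, so the trees are fragments. Each tree $X$ was attached to $o$ by exactly one edge $ov$, and this is the lightest edge leaving $X$. If $v$ has degree at least $k$, then $X$ contains $v$ and its $k$ nearest neighbors. Otherwise no edge of $G$ leaves $X$, and $X=V$.
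\end{proof}

\end{document}
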